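# Short Stability Proofs and a Feasible Observer Condition for Sensor Fault Compensation in Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the stability result of Ebrahimi et al. for a manipulator with faulty position sensors, an adaptive observer, and a terminal sliding mode controller. As in their work, the model is Lipschitz and the fault has a bounded derivative. For the controller, one scalar integral shows that an estimated tracking error starting inside the prescribed funnel stays there and vanishes in fixed time, whatever the observer gains. For the observer, we show that the two matrix inequalities assumed in the original paper never hold together, so the original statement is true but vacuous. We also derive its error bound, in a few lines, from one dissipation inequality. That inequality can be met when the fault matrix has full column rank and the manipulator is quadratically detectable from its fault-free measurements.

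## 1. Introduction

A biased position sensor can make a manipulator follow the wrong trajectory while its controller sees no error. The usual remedy is an observer that estimates the state and the fault together. In [2], an auxiliary system turns a sensor fault into an actuator fault. In [3], faults are estimated through an intermediate variable. Such observers cannot exist for every plant. In [4], the identifiability of sensor biases is examined, and in [5], a related matrix design is noted to be infeasible when all sensors are faulty.

The estimates are then passed to a tracking controller. In [6], a change of variables reduces a funnel constraint to a boundedness problem. In [7], fixed-time stability is obtained from Lyapunov inequalities, and in [8], a fast fixed-time sliding surface is designed for manipulators. For a scalar equation, the settling time is an explicit integral [9]. In [10], that integral gives sharp time bounds, which are added over the reaching and sliding phases.

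Ebrahimi et al. [1] combine an adaptive observer with a second-order integral sliding surface and a funnel. Their proof, the only one known to us, uses two Lyapunov functions, six quoted lemmas, seven applications of Young's inequality, and a case distinction for the hyperbolic tangent.

Our aim is to prove their conclusions more directly, for the same observer and control law. The contributions are as follows.

1. The observer bound follows from one dissipation inequality and one use of Young's inequality. The adaptive injection is discarded by its sign, as in circle-criterion observers [11].
2. Two test vectors show that the observer hypotheses of [1] are inconsistent. Our condition is weaker, and it is attainable under the rank and detectability assumptions above.
3. The controller result follows from three uses of the classical integral of [9, 10]. It needs no vector Lyapunov function or power-sum inequality, and the time bound does not depend on the number of joints.

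No lemma of [1] is assumed. Appendices A.2 and B treat two matters that [1] takes for granted: existence of solutions and existence of admissible gains.

**Notation.** Norms are Euclidean or induced, and positive definite design matrices are symmetric. Scalar functions act on vectors componentwise. A tilde denotes a true value minus its estimate. Equation numbers of [1] refer to its arXiv version.

## 2. Problem Overview

The manipulator is $M(q)\ddot q+D(q,\dot q)\dot q+G(q)=u$, where $q\in\mathbb R^n$, the functions $M,D,G$ are locally Lipschitz, and $M$ is invertible. With $x=(x_1,x_2)=(q,\dot q)$ and a continuously differentiable fault $f(t)\in\mathbb R^m$, the model and measurement are

$$\dot x=Ax+H(x,u),\qquad y_f=Cx+Ef, \tag{1}$$

$$A=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}0\\M^{-1}(u-Dx_2-G)\end{pmatrix},\qquad C=(I\ \ 0).$$

Following [1], we assume

$$\|H(x,u)-H(\hat x,u)\|\le\kappa\|x-\hat x\|,\qquad \|\dot f\|^2\le F_d, \tag{2}$$

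with $F_d$ unknown to the designer. The bound on $f$ itself in [1] is not needed. The desired trajectory $y_d$ is twice continuously differentiable.

The main result of [1] is not displayed as a theorem. It consists of three claims.

- **(a)** If the matrices $Q_1,Q_2$ in (11) below are positive definite, the estimation errors are ultimately bounded.
- **(b)** The estimated tracking error $e=\hat x_1-y_d$, started inside its funnel, stays there and reaches zero in fixed time.
- **(c)** Under the hypotheses of (a) and (b), $q$ and $\dot q$ approach neighborhoods of $y_d$ and $\dot y_d$.

Section 3 proves (a), and Section 4 proves (b) and (c).

**Remark 1:** *The Lipschitz assumption is restrictive: imposed for all $u$, it forces $M$ to be constant. We use it only in Appendices A.2 and B. The estimates of Sections 3 and 4 hold without it for as long as a solution exists.*

## 3. Observer Analysis

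Filter the measurement by $\dot x_v=-A_vx_v+A_vy_f$, with $-A_v$ Hurwitz. Then $x_a=(x,x_v)$ satisfies

$$\dot x_a=A_ax_a+H_a(x_a,u)+E_af, \tag{3}$$

$$A_a=\begin{pmatrix}A&0\\A_vC&-A_v\end{pmatrix},\quad H_a=\begin{pmatrix}H\\0\end{pmatrix},\quad E_a=\begin{pmatrix}0\\A_vE\end{pmatrix},\quad C_a=(0\ \ I_n).$$

Fix positive definite matrices $P,\gamma,\Gamma,\Upsilon$, a gain $L$, and constants $\rho_1,\rho_2>0$. Put $\Lambda=P^{-1}C_a^T$, and write $L_j,\Lambda_j$ $(j=1,2,3)$ for the $n\times n$ blocks of $L,\Lambda$. With $\tilde y=C_a\tilde x_a$, the observer of [1] is

$$\begin{aligned}
\dot{\hat x}_a&=A_a\hat x_a+H_a(\hat x_a,u)+E_a\hat f+L\tilde y+\Lambda\upsilon,\\
\hat f&=\gamma(\hat\pi+\Gamma E^TC_a\hat x_a),\\
\dot{\hat\pi}&=-\Gamma E^TC_a\big(A_a\hat x_a+H_a(\hat x_a,u)+E_a\hat f\big),
\end{aligned} \tag{4}$$

$$\upsilon=\Upsilon\tilde y+\hat\beta\,\frac{\theta}{\|\tilde y\|^2}\,\tilde y,\qquad \dot{\hat\beta}=2\theta-\rho_2\hat\beta,\qquad \theta=\tanh^2\!\big(\|\tilde y\|^2/\rho_1\big). \tag{5}$$

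The quotient $\theta/\|\tilde y\|^2$ extends smoothly to $\tilde y=0$ and is at most $1/\rho_1$. Since $0\le\theta\le1$,

$$|\hat\beta(t)|\le|\hat\beta(0)|e^{-\rho_2t}+2/\rho_2,\qquad \|\upsilon\|\le\big(\|\Upsilon\|+|\hat\beta|/\rho_1\big)\|\tilde y\|. \tag{6}$$

Let $\pi=\gamma^{-1}f-\Gamma E^Tx_v$ and $\Delta=H_a(x_a,u)-H_a(\hat x_a,u)$. Then $\tilde f=\gamma(\tilde\pi+\Gamma E^T\tilde y)$. Because $C_aH_a=0$, the errors obey

$$\begin{aligned}
\dot{\tilde x}_a&=(A_a-LC_a)\tilde x_a+E_a\tilde f+\Delta-\Lambda\upsilon,\\
\dot{\tilde\pi}&=\gamma^{-1}\dot f-\Gamma E^TC_a(A_a\tilde x_a+E_a\tilde f).
\end{aligned} \tag{7}$$

### 3.1. Ultimate Boundedness

For $V=\tilde x_a^TP\tilde x_a+\frac12\tilde\pi^T\Gamma^{-1}\tilde\pi$, equations (7) give the identity

$$\dot V=-W-2\tilde y^T\upsilon+\tilde\pi^T\Gamma^{-1}\gamma^{-1}\dot f, \tag{8}$$

where

$$W=-2\tilde x_a^TP\big((A_a-LC_a)\tilde x_a+E_a\tilde f+\Delta\big)+\tilde\pi^TE^TC_a(A_a\tilde x_a+E_a\tilde f).$$

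Our design condition is that, for some $\alpha>0$,

$$W\ge\alpha V+\tfrac12\|\tilde\pi\|^2\qquad\text{for all }x_a,\hat x_a,\tilde\pi,u. \tag{9}$$

It involves neither $F_d$ nor $\hat\beta$. By decreasing $\alpha$, we may assume $\alpha\le2\rho_2$.

Put $\beta=\frac12\|\Gamma^{-1}\gamma^{-1}\|^2F_d$. The last term of (8) is at most $\frac12\|\tilde\pi\|^2+\beta$, and $\tilde y^T\upsilon\ge\hat\beta\theta$. Hence

$$\dot V\le-\alpha V+\beta-2\hat\beta\theta.$$

If $\hat\beta(0)\ge0$, then $\hat\beta$ stays nonnegative and the last term can be dropped. To allow either sign, set $\hat\beta_-=\min(\hat\beta,0)$ and $U=V+\frac12\hat\beta_-^2$. By (5),

$$\dot U\le-\alpha V-\rho_2\hat\beta_-^2+\beta-2(\hat\beta-\hat\beta_-)\theta\le-\alpha U+\beta.$$

Multiplying by $e^{\alpha t}$ and integrating proves the following result.

**Theorem 1.** *Assume (2) and (9), with $\alpha\le2\rho_2$. Along every solution of (3)–(5),*

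$$U(t)\le U(0)e^{-\alpha t}+\frac\beta\alpha\big(1-e^{-\alpha t}\big),\qquad \|\tilde x_a(t)\|^2\le\frac{\max\{U(0),\beta/\alpha\}}{\lambda_{\min}(P)}. \tag{10}$$

*For solutions on $[0,\infty)$, the quantities $\tilde x_a,\tilde\pi,\tilde f,\hat\beta$ are ultimately bounded, and*

$$\limsup_{t\to\infty}\|\tilde x_a\|\le\epsilon:=\sqrt{\frac{\beta}{\alpha\lambda_{\min}(P)}}.$$

**Remark 2:** *The bound [1, (42)] has $V(0)+\frac12(\beta-\hat\beta(0))^2$ in place of $U(0)$. In place of $\beta$ it has a quantity $\delta$ whose uniform bound is $\beta+\frac12\rho_2\beta^2$. Both are at least as large as ours, so (10) implies that bound for the same $\alpha$. The factor $\lambda_{\min}^{-1}(\gamma)$ in [1, (17)] should be squared, and the constant $\beta$ defined there is then at least ours.*

### 3.2. The Original Matrix Conditions

To secure an inequality like (9), reference [1] requires both of the following matrices to be positive definite for some $c_1,c_2>0$:

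$$\begin{aligned}
Q_1&=-(A_a-LC_a)^TP-P(A_a-LC_a)-P^2-3\varepsilon_1\varepsilon_1^T-\big(4\kappa^2+\tfrac{c_1+c_2}2\big)I,\\
Q_2&=E^TA_vE-3\varepsilon_2\varepsilon_2^T-\tfrac1{2c_1}\varepsilon_3\varepsilon_3^T-\tfrac1{2c_2}\varepsilon_4\varepsilon_4^T-\tfrac14E^TE-\tfrac12I.
\end{aligned} \tag{11}$$

Here $\varepsilon_2=\gamma^TE_a^T$ and $\varepsilon_3=E^TC_aA_a$. The values of $\varepsilon_1$ and $\varepsilon_4$ will not matter.

Suppose $Q_1>0$. Let $s>0$ be the smallest singular value of $A_v$, and choose a unit vector $v$ with $\|A_vv\|=s$. Let $J$ have the orthonormal columns $(v,0,0)$ and $(0,v,0)$, and write

$$J^TPJ=\begin{pmatrix}a_1&-a_2\\-a_2&a_3\end{pmatrix}>0,\qquad N=a_2^2+a_3^2.$$

For $\zeta=J(X,Y)^T\ne0$ we have $C_a\zeta=0$ and $A_a\zeta=(Yv,0,XA_vv)$. Completing the square in $\zeta^TQ_1\zeta>0$ gives

$$\|P\zeta+A_a\zeta\|^2+\tfrac{c_1}2\|\zeta\|^2<\|A_a\zeta\|^2.$$

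Multiplication by $J^T$ does not increase the first norm, so

$$(a_1X-a_2Y+Y)^2+(a_3Y-a_2X)^2+\tfrac{c_1}2(X^2+Y^2)<Y^2+s^2X^2.$$

We test this at two points.

- At $(X,Y)=(0,1)$ it reads $N+c_1/2<2a_2$. Thus $a_2>0$, and the arithmetic–geometric mean inequality gives $a_2^2>c_1N/2$.
- At $(X,Y)=(a_3,a_2)$ the first square exceeds $a_2^2$, since $a_1a_3>a_2^2$ and $a_2>0$. Thus $s^2a_3^2>c_1N/2$.

Together these give $c_1N/2<sa_2a_3\le sN/2$, so $c_1<s$.

Now let $\nu\in\mathbb R^m$ be a unit vector. We have $\|\varepsilon_3^T\nu\|^2=2\|A_v^TE\nu\|^2$ and $\|E\nu\|\le\|A_v^TE\nu\|/s$. Therefore

$$\nu^TQ_2\nu\le\Big(\frac1s-\frac1{c_1}\Big)\|A_v^TE\nu\|^2-\frac12<0.$$

We have proved the following.

**Proposition 1.** *No choice of parameters makes both $Q_1$ and $Q_2$ positive definite.*

Claim (a), exactly as stated in [1], therefore holds vacuously. Theorem 1 gives its conclusion under a weaker hypothesis.

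**Remark 3:** *The calculation in [1] actually produces $E^TA_vE\gamma$ as the first term of $Q_2$. Restoring this factor does not help. With $w=A_vE\gamma\nu$, it gives*

$$\nu^TQ_2\nu\le(E\nu)^Tw-3\|w\|^2-\tfrac14\|E\nu\|^2-\tfrac12\le-\tfrac12 .$$

Condition (9), in contrast, can be satisfied. Call the plant *quadratically detectable from its fault-free measurements* if there are $P_0>0$ and $K\in\mathbb R^{2n\times n}$ such that, for all $x,\hat x,u$ and with $\xi=x-\hat x$,

$$KE=0,\qquad 2\xi^TP_0\big((A-KC)\xi+H(x,u)-H(\hat x,u)\big)\le-\|\xi\|^2. \tag{12}$$

Suppose also that $E$ has full column rank. Appendix B then constructs gains satisfying (9) for every scalar $\Gamma\ge1$, with $\epsilon=O(\sqrt{F_d}/\Gamma)$. For these plants the error neighborhood is adjustable, as [1] intended.

## 4. Controller Analysis

The observer parameters are now arbitrary. By (4), the error $e=\hat x_1-y_d$ satisfies

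$$\dot e=\hat x_2+L_1\tilde y+\Lambda_1\upsilon-\dot y_d,\qquad \ddot e=M^{-1}(u-D\hat x_2-G)+\Phi, \tag{13}$$

where $M,D,G$ are evaluated at the estimated state and

$$\Phi=L_2\tilde y+\Lambda_2\upsilon+L_1\dot{\tilde y}+\Lambda_1\dot\upsilon-\ddot y_d.$$

The filter and observer equations express $\Phi$ through available signals. It does not contain $u$, because $C_aH_a=0$.

### 4.1. Performance Prescription

Let $\mu(t)=(\mu_0-\mu_\infty)\exp(-lt)+\mu_\infty$, with $l,\mu_\infty>0$ and $\mu_0>\max_i|e_i(0)|$. Inside the funnel $|e_i|<\mu$, define $z$ by $e=\mu\tanh z$, following [1, 6]. Differentiating twice gives

$$\ddot z=R+r\ddot e,\qquad r=\operatorname{diag}\Big(\frac{\mu}{\mu^2-e_i^2}\Big),$$

where $R$ is a smooth function of $(t,e,\dot e)$ whose form is not needed.

### 4.2. Terminal Sliding Mode Dynamics

The sliding variables of [1] are

$$\eta=z+\int_0^tg(z)\,dt',\qquad \sigma=\dot\eta+g(\eta). \tag{14}$$

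The surface function $g$ and the reaching function $h$ are odd. For $\chi\ge0$ they are

$$g(\chi)=\frac{\underline\lambda\max(\chi,\chi^{p})+\bar\lambda\chi^{\bar p}}{a+(1-a)\exp(-b\chi^c)},\qquad h(\chi)=k_\sigma\chi+c_\sigma\chi^{p_\sigma}+\bar c_\sigma\chi^{\bar p_\sigma}.$$

All constants are positive, with $a,\bar p,\bar p_\sigma<1$ and $p,p_\sigma>1$. The parity restrictions on the exponents in [1] are unnecessary.

Both functions are continuous and strictly increasing. Write $T_\psi=\int_0^\infty d\chi/\psi(\chi)$. The denominator of $g$ is at most one, so splitting the integrals at $\chi=1$ gives

$$T_g\le\frac{\ln(1+\underline\lambda/\bar\lambda)}{\underline\lambda(1-\bar p)}+\frac1{\underline\lambda(p-1)},\qquad T_h\le\frac1{\bar c_\sigma(1-\bar p_\sigma)}+\frac1{c_\sigma(p_\sigma-1)}. \tag{15}$$

The first bound is the convergence time that [1] quotes from [8].

### 4.3. Control Law and Stability Analysis

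The control law [1, (77)] is

$$u=D\hat x_2+G-M\Phi-Mr^{-1}\Big(R+\frac d{dt}g(z)+\frac d{dt}g(\eta)+h(\sigma)\Big). \tag{16}$$

Since $g$ is not differentiable everywhere, a solution means that the state, $g(z)$ and $g(\eta)$ are locally absolutely continuous and the equations hold almost everywhere. Lemma 2 in Appendix A shows that the solution exists for all $t\ge0$.

Substituting (16) into (13) gives $\ddot z+\frac d{dt}g(z)+\frac d{dt}g(\eta)=-h(\sigma)$. By (14), each joint therefore obeys

$$\dot\sigma_i=-h(\sigma_i),\qquad \dot\eta_i=\sigma_i-g(\eta_i),\qquad \dot z_i=\dot\eta_i-g(z_i). \tag{17}$$

Apply Lemma 1 in Appendix A to these three scalar equations in turn.

1. We have $|\sigma_i|\le|\sigma_i(0)|$, and $\sigma_i=0$ for $t\ge T_h$.
2. Hence $|\eta_i|\le|\eta_i(0)|+T_h|\sigma_i(0)|$, and $\eta_i=\dot\eta_i=0$ for $t\ge T_h+T_g$.
3. Hence $|z_i|\le|z_i(0)|+(T_h+T_g)\sup|\sigma_i-g(\eta_i)|$, and $z_i=\dot z_i=0$ for $t\ge T:=T_h+2T_g$.

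These bounds are finite and tend to zero with the initial values, which gives Lyapunov stability. Since $z$ is bounded, $e=\mu\tanh z$ stays strictly inside the funnel. For $t\ge T$ we have $e=\dot e=0$, so (13) gives

$$x_1-y_d=\tilde x_1,\qquad x_2-\dot y_d=\tilde x_2-L_1\tilde y-\Lambda_1\upsilon.$$

Combining these identities with (6) and Theorem 1 completes the proof of the following result.

**Theorem 2.** *Assume (2) and $|e_i(0)|<\mu_0$ for every $i$, and apply the observer (4)–(5) and the control law (16). Then:*

1. *$|e_i(t)|<\mu(t)$ for all $t\ge0$.*
2. *The origin of (17) is fixed-time stable, and $e=\dot e=0$ for $t\ge T_h+2T_g$.*
3. *If (9) also holds, then with $\epsilon$ as in Theorem 1,*

$$\limsup_{t\to\infty}\|q-y_d\|\le\epsilon,\qquad \limsup_{t\to\infty}\|\dot q-\dot y_d\|\le\Big(1+\|L_1\|+\|\Lambda_1\|\big(\|\Upsilon\|+\tfrac2{\rho_1\rho_2}\big)\Big)\epsilon.$$

Parts 1 and 2 are claim (b). Part 3 is claim (c), under a hypothesis that is weaker by Proposition 1.

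**Remark 4:** *As in [1], the funnel constrains the estimated error $\hat x_1-y_d$. The torque is locally integrable, but we do not claim that it is bounded, since $g'$ is unbounded near zero.*

## 5. Examples

### 5.1. Example 1: Free Link

For $\ddot q=u$ and $y_f=q+f$, the pairs $(q,f)$ and $(q-1,f+1)$ produce the same measurement under the same input. No observer can converge to both positions, even when $f$ is constant. This plant satisfies the Lipschitz bound for every $\kappa$. Hence a gain condition that depends on $H$ only through $\kappa$, as (11) does, cannot certify an ultimate bound that vanishes with $F_d$. This is why (9) retains $\Delta$ itself.

### 5.2. Example 2: Link with Spring, Damping and Gravity

Consider $\ddot q+\dot q+q+\frac15\sin q=u$ with $y_f=q+f$. Take $K=0$ and $P_0=\begin{pmatrix}3&1\\1&2\end{pmatrix}$. The left side of the inequality in (12) equals

$$-2\|\xi\|^2-\tfrac25(\xi_1+2\xi_2)(\sin x_1-\sin\hat x_1)\le\big(-2+\tfrac{2}{\sqrt5}\big)\|\xi\|^2\le-\|\xi\|^2.$$

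With the gains of Appendix B, Theorems 1 and 2 apply in full, although the only sensor is faulty.

## 6. Conclusion

The stability claims of [1] reduce to a sign argument for the observer and a scalar integral for the controller. The original observer conditions are inconsistent. The replacement (9) yields the same conclusions and is attainable under (2), (12) and full column rank of $E$. We have not verified (9) for the two robots simulated in [1], and boundedness of the torque remains outside the result.

## Appendix A. Mathematical Background

### A.1. Fixed-Time Stability

The next lemma is the classical argument of [9, 10], with an input that eventually vanishes.

**Lemma 1.** *Let $\psi$ be odd, continuous and strictly increasing, with $T_\psi<\infty$. Let $w$ be continuous on $[0,\infty)$ and zero for $t\ge t_0$. Then $\dot\chi=w-\psi(\chi)$ has a unique solution on $[0,\infty)$ from each initial value. It satisfies $|\chi|\le|\chi(0)|+t_0\sup|w|$, and $\chi=\dot\chi=0$ for $t\ge t_0+T_\psi$.*

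*Proof.* Where $\chi\ne0$, we have $\frac d{dt}|\chi|\le|w|-\psi(|\chi|)$. This gives the bound, so the local solution from Peano's theorem extends to all $t\ge0$. It is unique because the squared difference of two solutions is nonincreasing.

After $t_0$, the function $|\chi|$ is nonincreasing. While it is nonzero, $\int_0^{|\chi|}d\chi'/\psi(\chi')$ lies in $(0,T_\psi)$ and has time derivative $-1$. Thus $\chi$ reaches zero by time $t_0+T_\psi$ and stays there. ∎

### A.2. Existence of Solutions

**Lemma 2.** *Under (2), the closed loop has exactly one maximal solution from each initial state with $\max_i|e_i(0)|<\mu_0$, and it is defined on $[0,\infty)$.*

*Proof.* We first show that if $\dot\chi=w-g(\chi)$ with $w$ absolutely continuous on $[0,t_1]$, then $v=\dot\chi$ is absolutely continuous. The same then holds for $g(\chi)=w-v$.

Let $\mathcal I$ be a component of $\{v\ne0\}$. On $\mathcal I$, the function $\chi$ is strictly monotone. Hence $g(\chi)$ is continuous, monotone, and $C^1$ except at no more than three points, where $\chi\in\{0,\pm1\}$. It is therefore absolutely continuous on the closure of $\mathcal I$.

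For all but at most two components, $v$ vanishes at both endpoints. Then $g(\chi)$ and $w$ have the same increment over $\mathcal I$, so $\int_{\mathcal I}|\dot v|\le2\int_{\mathcal I}|\dot w|$. Thus $\dot v$, extended by zero to $\{v=0\}$, is integrable. Summing over components gives $v(t)-v(0)=\int_0^t\dot v$, as required.

Now solve (17) by Lemma 1, with the initial values determined by the initial state. Apply the preceding fact first with $w=\sigma_i$ and then with $w=\dot\eta_i$. It shows that $g(\eta)$, $g(z)$ and $\dot z$ are locally absolutely continuous. In particular, $e^*=\mu\tanh z$ has a locally absolutely continuous derivative.

Drive the plant and observer by $u=D\hat x_2+G+M(\ddot e^*-\Phi)$. This is a Carathéodory system, locally Lipschitz in the state, so it has a unique maximal solution. By (13) and the initial values, $e=e^*$, and hence (16) holds. Conversely, every closed-loop solution satisfies (17) and so solves this same system.

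By (2) and (6), the right side of (7) grows at most linearly. Thus $\tilde x_a$ and $\tilde\pi$ are bounded on bounded intervals. The same follows successively for $\hat x_1=e^*+y_d$, for $\hat x_2$ by (13), and for $x$, $x_v$, $\hat x_v$ and $\hat\pi$. The solution therefore cannot escape in finite time. ∎

## Appendix B. Observer Parameters Satisfying (9)

Assume (2) and (12), and let $E$ have full column rank. We use the standard device of dominating all terms that contain the output error by a large output gain.

Write $\tilde x_a=(\xi,\tilde y)$, take $A_v=I$, and define $P$ by

$$\tilde x_a^TP\tilde x_a=(\xi-K\tilde y)^TP_0(\xi-K\tilde y)+\|\tilde y\|^2,\qquad\text{so that}\quad\Lambda=\begin{pmatrix}K\\I\end{pmatrix}.$$

Choose scalars $\Gamma\ge1$ and $\gamma$ with $(\gamma-\frac12)E^TE\ge I$. Set $L=\ell\Lambda(I+\Gamma^2EE^T)$, with $\ell$ chosen below, and put

$$\omega=\Gamma E^T\tilde y,\qquad S^2=\|\tilde y\|^2+\|\omega\|^2,\qquad Z^2=\|\tilde x_a\|^2+\|\tilde\pi\|^2.$$

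Substitute $\tilde f=\gamma(\tilde\pi+\omega)$ into $W$ and sort its terms into three groups.

1. The term containing $L$ equals $2\ell S^2$.
2. Since $KE=0$, the terms containing neither $\tilde y$ nor $\omega$ sum to
$$-2\xi^TP_0\big((A-KC)\xi+H(x,u)-H(\hat x,u)\big)+(E\tilde\pi)^TC\xi+\gamma\|E\tilde\pi\|^2.$$
By (12) and the choice of $\gamma$, this is at least $\frac12\|\xi\|^2+\|\tilde\pi\|^2$.
3. Each remaining term pairs $\tilde y$ or $\omega$ with one of $\xi,\tilde y,\tilde\pi,\Delta$, through a matrix independent of $\Gamma$ and $\ell$. By (2), their sum has absolute value at most $c_0SZ\le c_0^2S^2+Z^2/4$, with $c_0$ independent of $\Gamma$ and $\ell$.

With $2\ell=c_0^2+\frac12$, adding the three groups gives

$$W\ge\tfrac12\|\tilde x_a\|^2+\|\tilde\pi\|^2-\tfrac14Z^2=\tfrac14Z^2+\tfrac12\|\tilde\pi\|^2.$$

Since $V\le(\lambda_{\max}(P)+1)Z^2$, condition (9) holds with $\alpha=\min\{(4\lambda_{\max}(P)+4)^{-1},\,2\rho_2\}$.

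None of $P$, $\alpha$, $\Lambda_1$ or $L_1=\ell\Lambda_1$ depends on $\Gamma$, whereas $\beta=F_d/(2\gamma^2\Gamma^2)$. Hence $\epsilon$ and both ultimate bounds in Theorem 2 are $O(\sqrt{F_d}/\Gamma)$.
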